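# The Limit of the Self-Adaptive Step Size in Yosida Approximation Methods for Affine Split Problems

Claude

*Autonomous unpublished manuscript*

In this paper, we find the limit of the self-adaptive step size of Dilshad, Aljohani, Akram, and Khidir, a quotient of unsquared norms, for affine split feasibility problems written with a single operator. The problems are posed in real Hilbert spaces and may be ill-posed or inconsistent. Assume that the initial residual has spectral bounds $m<L$, that no step equals $1/m$ or $1/L$, and that the gains multiplying the quotient tend to some $\tau>0$. We prove that the step sizes converge, and that for a whole interval of values of $\tau$ their limit is the optimal constant step $2/(m+L)$. Among continuous, strictly increasing functions of the quotient, we characterize those whose steps converge at every gain. The unsquared quotient is on the boundary of this class, and the usual squared quotient is outside it. We also correct the convergence condition of the original method and give gains that need no operator norm.

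## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set whose image under a linear map lies in another. Moudafi [2] extended it to the split monotone variational inclusion problem

$$\text{find } x\in H_1 \text{ such that } 0\in(V_1+G_1)(x) \text{ and } 0\in(V_2+G_2)(Ax), \tag{1}$$

where $A:H_1\to H_2$ is bounded and linear. We assume that both sums are maximal monotone. The methods of Moudafi [2] and Byrne et al. [3] need a bound on $\|A\|$. For split feasibility, López et al. [4] removed this need by using a multiple of $\|r_n\|^2/\|A^*r_n\|^2$ as the step size, where $r_n$ is the residual in $H_2$.

Dilshad et al. [5] proposed a method for (1) based on Yosida approximations. It has an unusual feature: the norms in its step sizes are not squared. When the first operator vanishes, it reads

$$x_{n+1}=x_n-\mu_nA^*r_n,\qquad \mu_n=\tau_n\frac{\|r_n\|}{\|A^*r_n\|}. \tag{2}$$

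We call $\tau_n$ the *gain*, and we ask: *do the step sizes in (2) converge, and to what?*

We answer this for $r_n=Ax_n-b$. Let $[m,L]$ be the smallest interval carrying the spectral measure of $AA^*$ at $r_0$. Suppose that $m<L$, that no step equals $1/m$ or $1/L$, and that $\tau_n\to\tau>0$. Then

$$\mu_n\longrightarrow\operatorname{med}\left\{\frac{\tau}{\sqrt L},\ \frac{2}{m+L},\ \frac{\tau}{\sqrt m}\right\}, \tag{3}$$

where med is the middle value and $\tau/0=\infty$. If $m=0$, the limit is $2/L$ for every $\tau\le2/\sqrt L$. Since $L=\|A\|^2$ whenever the spectral measure reaches the top of the spectrum, a rule designed to avoid the operator norm then computes it.

Under the same assumptions, we prove the analogue of (3) for $\mu_n=\tau_n\Phi(\|A^*r_n\|/\|r_n\|)$, where $\Phi$ is continuous and strictly decreasing and $q\Phi(q)$ is nondecreasing. The last condition is necessary for convergence at every gain. Thus (2) uses the largest power of the quotient that has this property.

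The closest earlier results concern gradient methods for quadratics. Akaike [6] showed that steepest descent approaches a two-cycle. Pronzato et al. [7] extended this to a family of methods in Hilbert space with $m>0$, and they report periodic and chaotic behavior under relaxation. Arora et al. [8] proved that normalized gradient descent approaches a two-cycle in finite dimension. In these results the step sizes need not converge.

For a positive definite matrix $M$, Dai and Yang [9] proved that the step $\|g_n\|/\|Mg_n\|$, where $g_n$ is the gradient, tends to the optimal constant step from nondegenerate starting points. Changing its gain can destroy this property (Section 5). Recently, Wang et al. [10] obtained the same limit for positive definite matrices from monotone running estimates, whose steps converge by construction. To our knowledge, convergence at every gain has not been proved for (2) or for the class above, even for matrices. Our theorem also allows continuous spectrum, $m=0$, and inconsistent data.

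We use the description by spectral measures from [6, 7], and our bounds on truncated measures adapt the invariant sets of [8]. The main new tool is the Lyapunov inequality of Lemma 6.

Section 2 collects the auxiliary facts, and Section 3 states the algorithms. Section 4 proves the results, including a correction to [5, Theorem 6]. Section 5 gives an exactly solvable example.

## 2. Preliminaries

All Hilbert spaces are real. The Yosida approximation of a maximal monotone operator $G$ with parameter $\lambda>0$ is $J=(I-(I+\lambda G)^{-1})/\lambda$. It has the same zeros as $G$ and satisfies (see [11])

$$\langle Jx-Jy,x-y\rangle\ge\lambda\|Jx-Jy\|^2. \tag{4}$$

Hence $J$ is Lipschitz, and $y_k\rightharpoonup y$ together with $Jy_k\to0$ implies $Jy=0$.

**Lemma 1** (Opial, see [11]). *Let $\Delta$ be a nonempty subset of a Hilbert space. If $\|x_n-z\|$ converges for each $z\in\Delta$ and all weak cluster points of $\{x_n\}$ lie in $\Delta$, then $\{x_n\}$ converges weakly to a point of $\Delta$.*

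For a probability measure $\nu$ on $[0,1]$ and a real number $\zeta$, put

$$s=\int\xi\,d\nu,\quad W=\int\xi(1-\xi)\,d\nu,\quad Z=\int(\xi-\zeta)^2d\nu,\quad s'=\frac1Z\int\xi(\xi-\zeta)^2d\nu,$$

the last when $Z>0$. Expanding the square gives

$$Z=\zeta^2-(2\zeta-1)s-W=\zeta(1-\zeta)-(\zeta-s)(1-2\zeta)-W. \tag{5}$$

**Lemma 2.** *Let $0<\zeta\le1$, $Z>0$, and $s'>s$. Put $u=(1-\zeta)/\zeta$, $v=\max\{u,1\}$, $\rho=Z/\zeta^2$, and $y=\zeta\sqrt{s'/s}$. Then*

$$Z<(1-\zeta)^2\qquad\text{and}\qquad y<\frac{v}{v+\rho}<1. \tag{6}$$

*Proof.* Note that $s'>s$ forces $s>0$. Let $w=1-\xi/\zeta\in[-u,1]$, $\eta=s/\zeta$, and $\chi=\rho s'/s$. Then

$$\int w^2d\nu=\rho,\qquad\int(1-w)\,d\nu=\eta,\qquad\int(1-w)w^2d\nu=\eta\chi.$$

If $\rho\ge u^2$, then $0\le\int(w+\sqrt\rho)(w-\sqrt\rho)^2d\nu=\eta(\rho-\chi)$, contrary to $s'>s$. So $\rho<u^2$, which is the first assertion.

For real $\alpha$, let $g(\alpha)=(1+u)(\alpha^2+\rho)-2\alpha(u+\rho)$. We have

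$$0\le\int(w+u)(w-\alpha)^2d\nu=\eta(2\alpha u-\alpha^2-\chi)+g(\alpha). \tag{7}$$

Thus $g(\alpha)\le0$ implies $\chi\le2\alpha u-\alpha^2$. Also $g(\rho)=\rho(1-u)(1-\rho)$. Since $\zeta=1/(1+u)$, the second assertion amounts to

$$(s'/s)(v+\rho)^2<v^2(1+u)^2. \tag{8}$$

*Case 1: $u\ge1$ and $\rho>1$.* Since $w^2\le u^2$, we have $s'/s\le u^2/\rho$. Since $1<\sqrt\rho<u$, we have $u+\rho<(1+u)\sqrt\rho$. These give (8).

*Case 2: $u\ge1$ and $\rho\le1$.* Taking $\alpha=\rho$ gives $s'/s\le2u-\rho$. The function $(2u-t)(u+t)^2$ increases strictly on $[0,u]$, so

$$(2u-\rho)(u+\rho)^2\le(2u-1)(1+u)^2\le u^2(1+u)^2.$$

Equality throughout would require $\rho=u=1$, which $\rho<u^2$ excludes.

*Case 3: $u<1$.* Here $g(\rho)>0$ and $g(\rho/u)=-\rho(1-u)(1-\rho/u^2)<0$. At a root $\alpha\in(\rho,\rho/u)$,

$$\chi\le2\alpha u-\alpha^2=(1+u)\rho-2\alpha\rho+u\alpha^2\le\rho(1+u-\rho).$$

The function $(1+u-t)(1+t)^2$ increases strictly on $[0,u]$ and equals $(1+u)^2$ at $t=u$. Since $\rho<u$, (8) follows. □

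An *orbit* consists of a bounded sequence $\zeta_n\in\mathbb R\setminus\{0,1\}$ and probability measures $\nu_n$ on $[0,1]$ such that $0,1\in\operatorname{supp}\nu_0$ and

$$d\nu_{n+1}=Z_n^{-1}(\xi-\zeta_n)^2\,d\nu_n. \tag{9}$$

Here $s_n,W_n,Z_n$ refer to the pair $(\nu_n,\zeta_n)$. Both endpoints remain in the support of every $\nu_n$. For $0<t\le1$, let $e_n(t)$ be the mean of $\nu_n$ conditioned on $[0,t]$. Clearly $e_n(t)\le s_n$.

**Lemma 3.** *Every orbit has the following properties.*

(i) *If $\zeta_n\ge t$, then $e_{n+1}(t)\le e_n(t)$.*

(ii) *If $0<\zeta_n\le t$, then $e_{n+1}(t)\le s_nt^2/\zeta_n^2$.*

(iii) *If $t<2\liminf\zeta_n$, then $e_n(t)\to0$.*

*Proof.* In (i), the weight $(\xi-\zeta_n)^2$ decreases on $[0,t]$, so Chebyshev's integral inequality applies.

Lemma 2 shows that $s'\le s/\zeta^2$ whenever $0<\zeta\le1$ and $Z>0$. Applying this to the conditioned measure, rescaled to $[0,1]$, gives (ii).

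For (iii), take $\varepsilon>0$ small. For large $n$, $|\xi-\zeta_n|$ is at most $\zeta_n-2\varepsilon$ on $[2\varepsilon,t]$ and at least $\zeta_n-\varepsilon$ on $[0,\varepsilon]$. Since $\{\zeta_n\}$ is bounded, $\nu_n[2\varepsilon,t]/\nu_n[0,\varepsilon]\to0$. Hence $\limsup e_n(t)\le2\varepsilon$. □

## 3. Yosida Approximation Iterative Methods

Let $J_i$ be the Yosida approximation of $V_i+G_i$ with parameter $\lambda_i$. All gains $\tau_n$ are positive.

*Algorithm 1* (see [5]). Given $x_0$, set

$$u_n=x_n-\gamma_nJ_1x_n,\qquad x_{n+1}=u_n-\mu_nA^*J_2Au_n,$$

$$\gamma_n=\frac{\tau_n\|J_1x_n\|}{\|J_1x_n\|+\|A^*J_2Ax_n\|},\qquad \mu_n=\frac{\tau_n\|J_2Au_n\|}{\|J_1u_n\|+\|A^*J_2Au_n\|}.$$

A step size is zero if its denominator vanishes.

Problem (1) can always be written with a single operator as $0\in G(Bx)$, by taking $Bx=(x,Ax)$ and $G=(V_1+G_1)\times(V_2+G_2)$. From now on, $B$ is any bounded linear operator, $G$ is maximal monotone, and $J$ is its Yosida approximation with parameter $1$. The function $\Phi:(0,\infty)\to(0,\infty)$ is always continuous and strictly decreasing, and $\Phi(0)$ denotes $\Phi(0+)\in(0,\infty]$.

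*Algorithm 2.* Given $x_n$, let $r_n=J(Bx_n)$. Stop if $B^*r_n=0$. Otherwise set

$$q_n=\frac{\|B^*r_n\|}{\|r_n\|},\qquad\mu_n=\tau_n\Phi(q_n),\qquad x_{n+1}=x_n-\mu_nB^*r_n. \tag{10}$$

For $\Phi(q)=1/q$, this is Algorithm 1 applied to the single-operator problem, with zero first operator.

In the *affine case*, $G$ is the normal cone of a closed affine subspace. Then $J(Bx)=PBx-b$, where $P$ is an orthogonal projection and $b=Pb$. Replacing $B$ by $PB$ does not change the iteration, so we write $r_n=Bx_n-b$. We do not assume that $Bx=b$ is solvable.

Let $\sigma_n$ be the spectral measure of $BB^*$ at $r_n/\|r_n\|$. Since $r_{n+1}=(I-\mu_nBB^*)r_n$,

$$\|r_{n+1}\|^2\,d\sigma_{n+1}(a)=\|r_n\|^2(1-\mu_na)^2\,d\sigma_n(a). \tag{11}$$

Let $m$ and $L$ be the least and greatest points of $\operatorname{supp}\sigma_0$. A run is *regular* if $m<L$ and neither $\mu_nm$ nor $\mu_nL$ ever equals $1$. Then $m$ and $L$ stay in the support, so $m<q_n^2<L$ and the algorithm never stops. In finite dimension, each exceptional step deletes an eigenvalue from the support. Thus a tail of the run is regular, unless the residual becomes zero or an eigenvector.

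## 4. Main Results

We begin with three lemmas on the recursion (9). A *rule* is a continuous, strictly increasing function $\phi:[0,1]\to[0,\infty)$ such that, for some $\bar s\in(0,1]$,

$$\phi(s)>s\text{ on }(0,\bar s),\qquad\phi(s)<s\text{ on }(\bar s,1),\qquad\frac{\phi(s)}{\sqrt s}\text{ is nonincreasing on }(0,\bar s]. \tag{12}$$

An orbit *follows* $\phi$ if $\zeta_n/\phi(s_n)\to1$. Let $S$ be the inverse of $\phi$, extended by zero on $[0,\phi(0)]$. Then $S(t)/t^2$ is nondecreasing on $(0,\bar s]$, and $s\le C\phi(s)^2$ on $[0,1]$ with $C=\bar s^{-2}$. A probability measure $\nu$ is *admissible* if

$$\int_{[0,t]}\xi\,d\nu\le S(t)\,\nu[0,t]\qquad\text{for almost every }t\in(0,\bar s). \tag{13}$$

**Lemma 4.** *Let an orbit follow a rule.*

(i) *Every weak limit point of $\{\nu_n\}$ is admissible.*

(ii) *$Z_n=O(\zeta_n^2)$, and $\inf_n\prod_{k<n}Z_k/(\theta\zeta_k^2)>0$ for every $\theta\in(0,1)$.*

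*Proof.* Fix $t\in(0,\bar s)$. We claim that

$$\limsup e_n(t)\le S(t). \tag{14}$$

If $\zeta_n\ge t$ eventually, this follows from Lemma 3(iii). Otherwise $\zeta_n<t$ infinitely often. At these indices, Lemma 3(ii) and the monotonicity of $S(t)/t^2$ give $e_{n+1}(t)\le S(t)+o(1)$. At the other indices $e_n(t)$ does not increase. This proves (14). Passing to the limit at points $t$ that are not atoms of the limit measure gives (i).

For large $k$ we have $\zeta_k>0$ and $s_k\le2C\zeta_k^2$, so $Z_k\le\zeta_k^2+s_k=O(\zeta_k^2)$. For small $\varepsilon>0$ and large $k$, (14) gives

$$e_k(\varepsilon)\le2C\min\{\zeta_k^2,\varepsilon^2\}\le2C\varepsilon\zeta_k.$$

By Jensen's inequality,

$$Z_k\,\nu_{k+1}[0,\varepsilon]\ge(1-2C\varepsilon)^2\zeta_k^2\,\nu_k[0,\varepsilon].$$

Choose $\varepsilon$ with $(1-2C\varepsilon)^2\ge\theta$ and multiply these inequalities. □

**Lemma 5.** *Let an orbit follow a rule with $\bar s=1$ and $\phi(0)<1/2$. Then $\limsup\phi(s_n)<1$.*

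*Proof.* Here $S(t)\le S(1)t^2\le t^2$ on $[0,1]$. If $\liminf\zeta_n>1/2$, Lemma 3(iii) with $t=1$ would give $s_n\to0$ and $\zeta_n\to\phi(0)<1/2$. Hence $\phi(s_n)\le4/5$ infinitely often. Let $\beta_0$ be the upper limit of $\phi(s_{n+1})$ over these indices.

We show that $\beta_0<1$. Take a subsequence realizing $\beta_0$ on which $\nu_n\to\nu$ and $\zeta_n\to\zeta=\phi(s)$. If $\zeta>0$, then $Z\ge(\zeta-s)^2>0$ and $\beta_0=\phi(s')$. Either $s'\le s$, or (12) and Lemma 2 give $\phi(s')\le y<1$.

If $\zeta=0$, put $M_n=\int\xi^2d\nu_n$. Then $M_n\le s_n\le(S(1)+o(1))\zeta_n^2$, and

$$Z_n=(1+o(1))\zeta_n^2+M_n,\qquad Z_ns_{n+1}\le M_n+s_n\zeta_n^2.$$

Along the subsequence, $\limsup s_{n+1}\le S(1)/(1+S(1))<S(1)$. Again $\beta_0<1$.

Fix $\beta$ with $\max\{\beta_0,4/5\}<\beta<1$. Let $\nu$ be admissible with $\zeta=\phi(s)\in[4/5,\beta]$, and put $U(t)=\int(t-\xi)_+\,d\nu$. By (13), $U(t)\ge t(1-t)U'(t)$ almost everywhere, so $U(t)(1-t)/t$ is nonincreasing. Also $U(\zeta)\ge\zeta-s\ge\zeta(1-\zeta)$. Therefore

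$$Z\ge2\int_0^\zeta U(t)\,dt\ge2(1-\zeta)^2\int_0^{4/5}\frac{t\,dt}{1-t}>(1-\zeta)^2.$$

By compactness and Lemma 4(i), $Z_n>(1-\zeta_n)^2$ for all large $n$ with $\phi(s_n)\in[4/5,\beta]$. Lemma 2 then gives $s_{n+1}\le s_n$. Thus, for large $n$, $\phi(s_n)\le\beta$ implies $\phi(s_{n+1})\le\beta$. Since $\phi(s_n)\le\beta$ holds infinitely often, it holds eventually. □

Now suppose that $\bar s\ge1/2$ and that $\phi(p)=1/2$ for some $p\in(0,1/2]$. Put $\nu^*=(1-p)\delta_0+p\delta_1$ and

$$F(s)=\begin{cases}1,&s\le p,\\[2pt] \dfrac{s}{4p\,\phi(s)(1-\phi(s))},&p\le s\le\bar s,\\[6pt] F(\bar s),&s>\bar s.\end{cases} \tag{15}$$

The domain of $F$ is $[0,1]$ if $\bar s<1$, and $\{s:\phi(s)<1\}$ if $\bar s=1$. It is continuous and nondecreasing, and it increases strictly between $p$ and $\bar s$.

**Lemma 6.** *Let $\nu$ be admissible and $\zeta=\phi(s)\in(0,1)$. Assume that $Z>0$ and that $s'$ is in the domain of $F$. If $\nu\ne\nu^*$, then*

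$$Z\,F(s')<\zeta(1-\zeta)\,F(s). \tag{16}$$

*Proof.* We distinguish four cases.

*Case 1: $s>p$ and $s\ge\bar s$.* Then $\bar s<1$ and $1/2<\zeta\le s$. By (5), $Z\le\zeta(1-\zeta)$, and also $F(s')\le F(s)$. Equality in the first inequality forces $W=0$ and $\zeta=s=\bar s$. In that event $s'=1-s<\bar s$, so the second inequality is strict.

In the remaining cases we exclude Case 1, so $s\le p$ or $p<s<\bar s$. By (12),

$$\frac{s}{4p}\le\zeta^2\quad\text{if }s\le p,\qquad\zeta(1-\zeta)F(s)=\frac{s}{4p}\ge\zeta^2\quad\text{if }s>p. \tag{17}$$

*Case 2: $s'\le p$.* If $s\le p$, then $s\le\zeta\le1/2$, with both inequalities strict when $s<p$. So (5) gives $Z<\zeta(1-\zeta)$ unless $s=p$ and $W=0$, that is, unless $\nu=\nu^*$. If $s>p$, then $Z<\zeta^2$ by (5), and (17) applies.

*Case 3: $s'>\max\{s,p\}$.* In the notation of Lemma 2, (12) gives $1/2\le\phi(\min\{s',\bar s\})\le y<1$. Since $Zs'=\rho sy^2$,

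$$ZF(s')\le\frac{Zs'}{4p\,y(1-y)}=\frac{s}{4p}\cdot\frac{\rho y}{1-y}<\frac{sv}{4p}.$$

If $s\le p$, then $v=(1-\zeta)/\zeta$. If $s>p$, then $v=1$. Either way, (17) gives (16).

*Case 4: $p<s'\le s<\bar s$.* Put $\zeta'=\phi(s')$, so that $1/2<\zeta'\le\zeta<\bar s$. With $X=\int\xi(\xi-\zeta)^2d\nu=Zs'$, inequality (16) reads

$$X<s\,\zeta'(1-\zeta'). \tag{18}$$

For $1-\zeta\le h<\zeta$ and $\xi\in[0,1]$,

$$(\xi-\zeta)^2\le h^2+\int_0^{\zeta-h}2(\zeta-t)\mathbf 1_{\{\xi\le t\}}\,dt.$$

Integrating against $\xi\,d\nu$ and using (13), we obtain

$$X\le h^2s+\int_0^{\zeta-h}2(\zeta-t)S(t)\,\nu[0,t]\,dt. \tag{19}$$

Suppose first that $\zeta'\le3/4$. Take $h=1-\zeta$ and put $d=2\zeta-1$. Using $S(t)\le st^2/\zeta^2$, $d\le\zeta^2$, and $d(2-d)\le1$, we get

$$\frac Xs\le\frac{(1-d)^2}{4}+\frac{d^3(2-d)}{6\zeta^2}\le\frac14-\left(\frac d3-\frac{d^2}{4}\right).$$

The bracket exceeds $d^2/4$ for $0<d\le1/2$ and is at least $1/12$ for $1/2\le d\le1$. Since $0<2\zeta'-1\le\min\{d,1/2\}$, it exceeds $(2\zeta'-1)^2/4$. This is (18).

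Suppose next that $\zeta'>3/4$, and take $h=1-\zeta'<1/4$. For $t\le\zeta-h\le\zeta'$ and $\alpha=\zeta-t$, we have $S(t)\le s't/\zeta'\le s'(1-\alpha)/(1-h)$. By Fubini's theorem, the integral in (19) is at most

$$\frac{s'}{1-h}\int_{[0,\zeta-h]}\int_h^{\zeta-\xi}2\alpha(1-\alpha)\,d\alpha\,d\nu(\xi).$$

For every $D\ge h$,

$$\int_h^D2\alpha(1-\alpha)\,d\alpha-(1-2h)D^2=2hD^2-\tfrac23D^3-h^2+\tfrac23h^3\le\tfrac{10}3h^3-h^2<0,$$

the maximum being attained at $D=2h$. Since $Z>0$, it follows that $X<h^2s+\frac{1-2h}{1-h}X$. Hence $X<h(1-h)s$, which is (18). □

**Theorem 7.** *Suppose that $q\Phi(q)$ is nondecreasing and $\tau_n\to\tau\in(0,\infty)$. For every regular run of Algorithm 2 in the affine case,*

$$\mu_n\longrightarrow\mu_\infty=\operatorname{med}\left\{\tau\Phi(\sqrt L),\ \frac2{m+L},\ \tau\Phi(\sqrt m)\right\}. \tag{20}$$

*Moreover, $\sigma_n$ converges weakly to a measure carried by $\{m,L\}$, and*

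$$\frac{\|r_{n+1}\|}{\|r_n\|}\longrightarrow\max\{1-\mu_\infty m,\ \mu_\infty L-1\}. \tag{21}$$

*Proof.* *Step 1: normalization.* Let $\psi(a)=1/(\tau\Phi(\sqrt a))$. This function is continuous and strictly increasing on $[0,\infty)$, and $\psi(a)/\sqrt a$ is nonincreasing. Hence $\psi$ is locally Lipschitz on $(0,\infty)$, with $2a\psi'(a)\le\psi(a)$ almost everywhere. Also $\psi(a)/a$ decreases strictly from $\infty$ to $0$, so $\psi$ has a unique positive fixed point $a_*$.

An *orientation* is a choice $(E,E')=(m,L)$ or $(L,m)$. Let $\nu_n$ be the image of $\sigma_n$ under $a\mapsto(a-E)/(E'-E)$, and put

$$\zeta_n=\frac{1/\mu_n-E}{E'-E},\qquad\phi(s)=\frac{\psi(E+(E'-E)s)-E}{E'-E}.$$

By (11) and regularity, $(\nu_n,\zeta_n)$ is an orbit. The function $\phi$ is continuous and strictly increasing. Since $q_n^2$ is the mean of $\sigma_n$, we have $\zeta_n-\phi(s_n)\to0$. Reversing the orientation leaves $Z_n$ unchanged and replaces $\zeta_n$ by $1-\zeta_n$ and $\phi(s)$ by $1-\phi(1-s)$.

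We claim that if $s_*=(a_*-E)/(E'-E)$ is positive, then $\phi$ is a rule with $\bar s=\min\{s_*,1\}$ and the orbit follows it. The sign conditions in (12) come from the sign of $\psi(a)-a$. For almost every $s\in(0,\bar s)$, with $a=E+(E'-E)s$,

$$2s\phi'(s)\le\frac{s\psi(a)}a=\phi(s)-\frac Ea\,(\phi(s)-s)\le\phi(s).$$

This gives the last condition in (12). If $E=0$, then $\zeta_n/\phi(s_n)=\tau/\tau_n\to1$. If $E>0$, then $\phi(0)>0$, and the ratio again tends to $1$.

*Step 2: the extreme regimes.* Suppose that $\phi(0)\ge1/2$ in one orientation. Lemma 3(iii) gives $e_n(1/2)\to0$. For $Y_n=\nu_n(1/2,1]/\nu_n[0,1/2]$ and large $n$, Jensen's inequality gives

$$Y_{n+1}\le\left(\frac{\max\{1-\zeta_n,\ \zeta_n-1/2\}}{\zeta_n-e_n(1/2)}\right)^2Y_n.$$

The factor is at most $1+o(1)$. If $Y_n\ge\varepsilon$, then $s_n\ge\varepsilon/(2+2\varepsilon)$, so $\phi(s_n)$ exceeds $1/2$ by a fixed amount. For large such $n$, the factor is therefore at most a constant less than $1$. Hence $\limsup Y_n\le\varepsilon$ for every $\varepsilon>0$. Thus $\sigma_n\to\delta_E$ and $1/\mu_n\to\psi(E)$, which is (20) in this case.

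*Step 3: a subsequence approaches $\nu^*$.* Now suppose that $\phi(0)<1/2<\phi(1)$, so that the middle value in (20) is $2/(m+L)$. Choose the orientation with $\phi(1/2)\ge1/2$. Then $\bar s\ge1/2$, and $\phi(p)=1/2$ for some $p\in(0,1/2]$.

We check that eventually $0<\zeta_n<1$ and $F(s_n)$ is defined and bounded, and that Lemma 4(ii) also holds with $1-\zeta_n$ in place of $\zeta_n$. If $\bar s<1$, then $F$ is bounded, and the rest follows by applying Step 1 and Lemma 4 to both orientations. If $\bar s=1$, it follows from Lemma 5 and the inequality

$$Z_k\,\nu_{k+1}[1-\varepsilon,1]\ge(1-\varepsilon-\zeta_k)^2\,\nu_k[1-\varepsilon,1],$$

valid for small $\varepsilon$ and large $k$.

Taking the geometric mean of the two product bounds, we see that $\prod_{k<n}Z_k/(\theta|\zeta_k(1-\zeta_k)|)$ is bounded away from zero for every $\theta\in(0,1)$. The quotients $F(s_{k+1})/F(s_k)$ telescope, so

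$$\limsup_{n\to\infty}\frac{Z_nF(s_{n+1})}{\zeta_n(1-\zeta_n)F(s_n)}\ge1. \tag{22}$$

Take a subsequence realizing this upper limit on which $\nu_n\to\nu$. The measure $\nu$ is admissible. Since $Z_n=O(\min\{\zeta_n,1-\zeta_n\}^2)$, (22) forces $0<\zeta<1$ and $Z>0$ in the limit. Hence $s_{n+1}\to s'$ along the subsequence. The point $s'$ is in the domain of $F$, by Lemma 5 when $\bar s=1$. So (16) fails for $\nu$, and Lemma 6 gives $\nu=\nu^*$.

*Step 4: the whole sequence converges.* Let $\tilde e_n$ be the mean of $1-\xi$ under $\nu_n$ conditioned on $[2/3,1]$, and put

$$\Theta_n=e_n(1/3)+\tilde e_n+\frac{\nu_n(1/3,2/3)}{\nu_n[0,1/3]}.$$

Then $W_n\le\Theta_n$, and $\Theta_n\to0$ along the subsequence of Step 3.

Suppose that $\zeta_n\in[2/5,3/5]$ and $\Theta_n\le1/10$. The first two terms of $\Theta_n$ do not increase, by Chebyshev's inequality. The third is multiplied by at most $(4/15)^2/(3/10)^2<1$. So $\Theta_{n+1}\le\Theta_n$. Moreover, $Z_n\ge4/25-1/10$ by (5), and $Z_ns_{n+1}=s_n(1-\zeta_n)^2+O(W_n)$. Hence

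$$s_{n+1}=f(s_n)+O(\Theta_n)+o(1),\qquad f(s)=\frac{s(1-\phi(s))^2}{s(1-\phi(s))^2+(1-s)\phi(s)^2}. \tag{23}$$

We show that $|f(s)-p|<|s-p|$ for $s\ne p$ near $p$. Write $f(s)-p=(1-\kappa(s))(s-p)$, where

$$\kappa(s)=\frac{s(1-s)}{s(1-\phi(s))^2+(1-s)\phi(s)^2}\cdot\frac{2\phi(s)-1}{s-p}>0.$$

For $s\le\bar s$, the number $2\phi(s)$ lies between $1$ and $\sqrt{s/p}$. So $\kappa(s)\le2(1-p)+o(1)<2$ as $s\to p$. Points $s>\bar s$ matter only when $p=\bar s=1/2$. There $1/2<\phi(s)<s$ gives $1-s<f(s)<s$, as required.

Thus, for each small $\varepsilon>0$, $f$ maps $[p-\varepsilon,p+\varepsilon]$ into a compact subset of its interior. Start at a sufficiently late index of the subsequence. By (23) and induction, $s_n$ stays in this interval and $\Theta_n$ is nonincreasing from then on. Hence $s_n\to p$ and $W_n\to0$. So $\nu_n\to\nu^*$ and $\zeta_n\to1/2$, that is, $\mu_n\to2/(m+L)$.

In every regime, (21) follows by integrating (11) and using the limit of $\sigma_n$. □

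The hypothesis on $\Phi$ cannot be weakened.

**Theorem 8.** *Suppose that $q\Phi(q)$ is not nondecreasing. For every sufficiently small constant gain $\tau$, there is a regular affine run of Algorithm 2, with $B$ an invertible $2\times2$ matrix, whose step sizes alternate between two distinct values.*

*Proof.* Choose $0<a_1<a_2$ with $a_1\Phi(\sqrt{a_1})^2>a_2\Phi(\sqrt{a_2})^2$, and let $z_i=1/(\tau\Phi(\sqrt{a_i}))$. For small $\tau$ we have $a_2<z_1<z_2$. For $m\in[0,a_1]$, put $L=z_1+z_2-m$ and

$$R(m)=\frac{a_1-m}{L-a_1}\cdot\frac{(z_2-m)^2}{(z_1-m)^2}\cdot\frac{L-a_2}{a_2-m}.$$

Then $R(a_1)=0$, while $R(0)\to a_1\Phi(\sqrt{a_1})^2/(a_2\Phi(\sqrt{a_2})^2)>1$ as $\tau\to0$. So for small $\tau$ there is $m\in(0,a_1)$ with $R(m)=1$.

Take $B=\operatorname{diag}(\sqrt m,\sqrt L)$ and $r_0=(\sqrt{L-a_1},\sqrt{a_1-m})$, so that $q_0^2=a_1$. The step $1/z_1$ multiplies the ratio of the masses at $L$ and $m$ by $(z_2-m)^2/(z_1-m)^2$. Since $R(m)=1$, this gives $q_1^2=a_2$. The next step $1/z_2$ multiplies the ratio by the reciprocal factor, so $\sigma_2=\sigma_0$. The run is regular because $m<z_1<z_2<L$. □

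In particular, for $\Phi(q)=q^{-\alpha}$ with $\alpha>0$, the steps converge for all constant gains and all regular affine runs if and only if $\alpha\le1$. The step of [5] has $\alpha=1$, and that of [4] has $\alpha=2$.

We turn to the iterates. Theorem 6 of [5] asserts weak convergence of Algorithm 1 with no condition involving $\|A\|$. That assertion is false, and the operator $A^*$ is lost in estimate (24) of that paper. A corrected statement follows.

**Theorem 9.** *Let (1) have a solution. If $\inf\tau_n>0$, $\sup\tau_n<2\lambda_1$, and $\|A\|\sup\tau_n<2\lambda_2$, then Algorithm 1 converges weakly to a solution. The bound $2\lambda_2$ is sharp.*

*Proof.* Let $z$ be a solution. We have $\gamma_n\le\tau_n$ and $\mu_n\|A^*J_2Au_n\|^2\le\tau_n\|A\|\|J_2Au_n\|^2$. By (4),

$$\begin{aligned}\|u_n-z\|^2&\le\|x_n-z\|^2-\gamma_n(2\lambda_1-\tau_n)\|J_1x_n\|^2,\\ \|x_{n+1}-z\|^2&\le\|u_n-z\|^2-\mu_n(2\lambda_2-\tau_n\|A\|)\|J_2Au_n\|^2.\end{aligned}$$

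Thus the iterates and the denominators of the step sizes are bounded. If a denominator vanishes, so does its numerator, by (4). Summing gives $\sum(\|J_1x_n\|^3+\|J_2Au_n\|^3)<\infty$. Hence $u_n-x_n\to0$, every weak cluster point solves (1), and Lemma 1 applies.

For sharpness, take $H_1=H_2=\mathbb R$, $V_1=G_1=V_2=0$, and $G_2$ the normal cone of $\{0\}$. With constant gain, $x_{n+1}=(1-\tau|A|/\lambda_2)x_n$. For $x_0\ne0$, this does not converge when $\tau|A|\ge2\lambda_2$. □

For the unsquared step size, Theorem 7 takes the following form.

**Corollary 10.** *Let $\Phi(q)=1/q$ and $\tau_n\to\tau\in(0,\infty)$. Every regular affine run of Algorithm 2 satisfies (3) and*

$$\frac{\|r_{n+1}\|}{\|r_n\|}\longrightarrow\max\left\{1-\tau\sqrt m,\ \frac{L-m}{L+m},\ \tau\sqrt L-1\right\}.$$

*The limiting step is $2/(m+L)$ exactly when $2\sqrt m/(m+L)\le\tau\le2\sqrt L/(m+L)$.*

A running maximum, a device also used in [10], selects a gain in this interval automatically.

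**Corollary 11.** *In Algorithm 2, let $\Phi(q)=1/q$ and $\tau_n=1/\max_{k\le n}q_k$.*

(i) *If $0\in G(Bx)$ has a solution, the iterates stop at a solution or converge weakly to one.*

(ii) *In the affine case with $m<L$, the run is regular, $0<\lim\tau_n<2\sqrt L/(m+L)$, and $\mu_n\to2/(m+L)$.*

*Proof.* For (i), let $z$ be a solution. By (4), $\langle B^*r_n,x_n-z\rangle\ge\|r_n\|^2$, so the algorithm can stop only at a solution. Since $\|B\|^{-2}\le\mu_n\le q_n^{-2}$,

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\|B\|^{-2}\|r_n\|^2.$$

Thus $r_n\to0$, and Lemma 1 applies.

For (ii), induction gives $m<1/\mu_n<L$, so the run is regular. The gains decrease to some $\tau\ge1/\sqrt L\ge2\sqrt m/(m+L)$. If $\tau\ge2\sqrt L/(m+L)$, then (3) gives $q_n=\tau_n/\mu_n\to\sqrt L$. This forces $\tau=1/\sqrt L<2\sqrt L/(m+L)$, a contradiction. Corollary 10 completes the proof. □

When $Bx=b$ has a least-squares solution but no exact solution, $m=0$ and the moves $\|x_{n+1}-x_n\|=\tau_n\|r_n\|$ in Corollary 10 stay away from zero. The iterates cannot converge, but their midpoints can.

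**Corollary 12.** *In Corollary 10, suppose that $m=0$, that $\tau\sqrt L<2$, and that $Bx=b$ has a least-squares solution. Then $(x_n+x_{n+1})/2$ converges strongly to the least-squares solution $x^\dagger$ nearest to $x_0$.*

*Proof.* We have $\mu_n\to2/L$. For each $t<L$, the polynomials $\pi_n(a)=\prod_{k<n}(1-\mu_ka)$ are therefore uniformly bounded on $[0,t]$ and tend to zero on $(0,t]$. By (11), $\|r_n\|^2\sigma_n[0,L/2]$ is bounded. Since $q_n^2\to\tau^2L^2/4$, Theorem 7 gives $\sigma_n[0,L/2]\to1-\tau^2L/4>0$. So $\{r_n\}$ is bounded.

Put $d_n=x_n-x^\dagger=\pi_n(B^*B)d_0$ and $K=\sup\|Bd_n\|<\infty$. The spectral measure of $B^*B$ at $d_0$ is carried by $(0,L]$, because $d_0\perp\ker B$ and $r_0-Bd_0\in\ker B^*$. Now

$$\tfrac12(x_n+x_{n+1})-x^\dagger=\left(I-\tfrac12\mu_nB^*B\right)d_n.$$

The spectral part of this vector in $(0,t]$ tends to zero by dominated convergence. The part in $(t,L]$ has norm at most $(1-t/L+o(1))K/\sqrt t$. Let $t\uparrow L$. □

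## 5. Numerical Example

Let $B:\mathbb R\to\mathbb R^2$ be given by $Bx=(x,0)$, and let $b=(0,1)$. The problem is inconsistent, with $x^\dagger=0$. Take $\Phi(q)=1/q$, $\tau_n=1$, and $x_0=1$, so that $m=0$ and $L=1$. Algorithm 2 becomes

$$x_{n+1}=x_n-\operatorname{sgn}(x_n)\sqrt{1+x_n^2}.$$

The identity $\sec\theta-\tan\theta=\tan(\pi/4-\theta/2)$ gives the exact solution

$$x_n=(-1)^n\tan\theta_n,\qquad\mu_n=\frac1{\sin\theta_n},\qquad\theta_n=\frac\pi6+\frac\pi{12}\left(-\frac12\right)^n. \tag{24}$$

So $\mu_n\to2=2/\|B\|^2$, the iterates approach the cycle $\pm1/\sqrt3$, and their midpoints tend to $x^\dagger$.

TABLE 1: Values of (24), rounded to three decimals.

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $x_n$ | 1.000 | −0.414 | 0.668 | −0.535 | 0.599 | −0.566 |
| $\mu_n$ | 1.414 | 2.613 | 1.800 | 2.121 | 1.945 | 2.029 |
| $(x_n+x_{n+1})/2$ | 0.293 | 0.127 | 0.067 | 0.032 | 0.016 | 0.008 |

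On the same problem, the squared quotient with gain $1/2$ gives $x_{n+1}=(x_n-1/x_n)/2$. Under $x=\cot\theta$, this is the chaotic angle-doubling map.

The step of Dai and Yang is also sensitive to its gain. Take $M=\operatorname{diag}(1,9)$, $g_0=(1,1)$, and the step $(5/\sqrt{41})\|g_n\|/\|Mg_n\|$. The gradients alternate between the directions $(1,1)$ and $(9,-1)$, and the steps alternate between $5/41$ and $5/9$.

## 6. Conclusions

For regular runs on affine problems in single-operator form, the unsquared step size of [5] converges whenever the gains have a positive limit. Its limit is the optimal constant step for an explicit interval of gains. Theorems 7 and 8 show that, among continuous and strictly decreasing $\Phi$, this convergence at every gain holds exactly when $q\Phi(q)$ is nondecreasing. We have not determined the limits of the step sizes for nonlinear operators, or for Algorithm 1 when both of its steps are active.
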